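# Can a miscalibrated predictor know all of its losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor knows its own loss if no auxiliary model estimates that loss better than the entropy of the prediction does. Gollakota, Gopalan, Karan, Peale and Wieder showed that, for binary labels, beating this estimate amounts to finding a multicalibration violation. The exceptions are blind spots of the loss, which can be removed by trying more than one loss.

We determine how much of this survives with $k$ labels. A violation of magnitude $\alpha$ always yields advantage $\alpha^2/(4k)$ for some proper loss, and we prove that this is optimal up to a constant. Our example is far from every calibrated predictor. A linear test exposes its error and a linear map repairs it. Yet for **every** proper loss, even the Bayes optimal loss predictor removes at most a $1/k$ fraction of the squared error of the self-estimate. For sequence models over three tokens, the advantage can be exponentially small while the model is almost singular to the truth. The main tool is a dimension-free inequality for derivatives of concave functions along planar circulations.

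## 1 Introduction

A classifier that outputs a distribution over labels also makes a claim about its own performance. For any proper loss, it expects to pay the corresponding entropy of its prediction. A user can challenge this claim by training a second model to predict the loss, and checking whether that model does better.

Gollakota et al. [GGK+25] put this procedure on a formal footing. For binary labels, they show that the *advantage* of a loss predictor over the self-entropy estimate is polynomially related to multicalibration error, for tests weighted by the derivative of the entropy. Where the derivative vanishes, the loss has a blind spot. They propose loss prediction as a practical auditing method, with a few different losses covering one another's blind spots. They also note that many of their results extend to multiclass classification.

With $k$ labels, the residual is a vector, and a loss measures one linear functional of it. Any single loss therefore misses most directions. But the auditor may choose the loss after studying the predictor, and the functional may vary with the prediction through the gradient of an arbitrary concave function. One might hope that this freedom is enough.

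> *If a predictor is plainly miscalibrated, must there be a proper loss that it fails to know?*

### 1.1 Our contributions

**The correspondence loses a factor of exactly $\Theta(k)$.** A random loss that ignores the prediction turns a violation of magnitude $\alpha$ into advantage $\alpha^2/(4k)$. Theorem 4.1 shows that optimizing over all $[0,1]$-valued proper losses and all loss predictors can improve this by at most a factor of $40$. The theorem also has a scale-free form, which covers unbounded losses such as cross-entropy.

The nature of the example matters. It is easy to hide an error from a loss when the prediction is uniform and the truth is uniform on a random half of the labels. But that predictor is perfectly calibrated. In our example the truth is a fixed *linear function of the prediction*, and the predictor is at constant distance from every calibrated one. Thus the weakest kind of auditor in the hierarchy of [GGK+25] finds an error that the strongest kind of loss predictor misses.

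**An exponential gap for sequence models.** In Theorem 5.1 we construct an autoregressive model over three tokens with $s+n$ positions. Each of the last $n$ true tokens can be read off from the model's own next-token probabilities, by comparing three ratios. The model gives the support of the truth probability at most $(4/7)^n$. Nevertheless, every bounded proper loss on strings has advantage at most $4n^2 3^{-s}$. This is tight up to a factor $O(n^2)$. Against losses that make polynomially many queries to the model, the model can have polynomial size (Theorem 5.2).

**A characterization of hidden errors.** Our first example places many independent copies of a small predictor side by side. Theorem 6.1 treats this operation for an arbitrary base predictor. As the number of copies grows, the best advantage approaches the squared proper calibration error of the base, up to a factor of $4$. For such predictors, input-by-input loss prediction detects no more than checking average losses does.

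**The technique.** We let the residual circulate around the center of a triangle. Gradients are orthogonal to such a flow on average, by a classical fact. Loss prediction requires a bound on a *second* moment, and a loss can couple all the triangles in an arbitrary way. We show that the correlation between two triangles is a weighted $2\times2$ minor of the Hessian of the entropy. Concavity makes these minors a Gram matrix, which enters the second moment with a favorable sign.

### 1.2 Takeaways

Our results do not contradict the theorems of [GGK+25], whose tests carry the loss as a weight. They show that with many labels this weight cannot be removed by varying the loss. A successful loss predictor still exposes a violation. An unsuccessful one certifies little, however powerful it is and however many losses were tried. In particular, a loss-prediction head with negligible advantage is no guarantee that the prediction head is calibrated.

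**Organization.** Section 2 gives definitions and Section 3 proves the inequality. Sections 4, 5 and 6 contain the three results above. Section 7 discusses related work. Two proofs are deferred to the appendices.

## 2 Multiclass loss prediction

Let $(x,y)\sim\mathcal D$, where $y$ takes one of $k$ values, and let $\Delta_k$ be the probability simplex. A predictor is a map $p:\mathcal X\to\Delta_k$. The truth is $p^*(x)=\mathbb E[e_y\mid x]$. We write $|\cdot|$ for the Euclidean norm. All functions are Borel.

For a loss $\ell(y,v)\in[0,\infty]$, let $\ell(v)$ be the vector $(\ell(y,v))_y$. The loss is *proper* if, for all $v,v'\in\Delta_k$,
$$H_\ell(v):=\langle v,\ell(v)\rangle\le\langle v,\ell(v')\rangle .$$
We use $0\cdot\infty=0$ and require $H_\ell$ to be finite. The entropy $H_\ell$ is concave, and $\ell(v)$ is a supergradient at $v$ along the smallest face containing $v$ [GR07]. Let $\mathcal L$ denote the proper losses with values in $[0,1]$. Best-responding in any $[0,1]$-valued decision problem gives a member of $\mathcal L$ [KLST23].

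**Definition 2.1 (Advantage [GGK+25]).** The self-entropy predictor has squared error
$$\mathrm{err}_\ell(p)=\mathbb E\big(\ell(y,p(x))-H_\ell(p(x))\big)^2 .$$
The advantage of a loss predictor $f$ is $\mathrm{err}_\ell(p)-\mathbb E(\ell(y,p(x))-f(x))^2$. Let $\mathrm{adv}_\ell(p)$ be its supremum over all functions $f$ of $x$, and let $\mathrm{adv}^*(p)=\sup_{\ell\in\mathcal L}\mathrm{adv}_\ell(p)$.

The best $f$ is the conditional expectation of the loss. Hence
$$\mathrm{adv}_\ell(p)=\mathbb E\,\Gamma(x)^2,\qquad\text{where}\quad \Gamma(x)=\langle \ell(p(x)),\,p^*(x)-p(x)\rangle. \tag{2.1}$$
An upper bound on $\mathrm{adv}_\ell$ thus applies to prediction-only, input-aware and representation-aware loss predictors alike. The loss may depend on $p$ and $\mathcal D$, but it is fixed before $x$ is drawn.

**Definition 2.2 (Violation).** Let $\varphi(p,x)$ be the features available to an auditor. A test $c$ with values in $[-1,1]^k$ witnesses a violation of magnitude $\alpha$ if
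$$\mathbb E\langle c(\varphi(p,x)),\,e_y-p(x)\rangle\ge\alpha .$$
When $\varphi(p,x)=p(x)$, this is a *calibration* violation. A predictor $g$ is *calibrated* if $\mathbb E[e_y\mid g(x)]=g(x)$.

## 3 Circulating errors

Index three labels by $\mathbb Z_3$, and let $u=(1/3,1/3,1/3)$. Let $P$ be the orthogonal projection onto $V=\{z\in\mathbb R^3:\sum_j z_j=0\}$. Define
$$(Jz)_j=(z_{j+1}-z_{j-1})/\sqrt3 .$$
Then $Ju=0$, and $J$ rotates $V$ by a right angle. Gradients, Hessians and areas are taken in the plane $u+V$. We use orthonormal coordinates there in which $J(a,b)=(-b,a)$.

We will use two elementary facts. Every $z\in V$ has $\|z\|_\infty\le\sqrt{2/3}\,|z|$. The set $\mathcal Q=P[0,1]^3$ is a regular hexagon of circumradius $\sqrt{2/3}$ and area $\sqrt3$.

**Definition 3.1 (Circulation).** A circulation consists of:

- a compact convex set $\Omega$ in the relative interior of $\Delta_3$;
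- a probability density $\rho$ supported on $\Omega$, bounded above and away from zero there;
- a map $\tau:\Omega\to\Delta_3$;
- a Lipschitz function $\psi$ on $u+V$, vanishing outside $\Omega$, such that
$$\rho(q)\,(\tau(q)-q)=J\nabla\psi(q)\quad\text{for almost every } q\in\Omega. \tag{3.1}$$

Think of $q\sim\rho$ as a prediction and of $\tau(q)$ as the truth. On $\Omega$, put $\beta=\psi/\rho$ and $B=\sup\psi^2/\rho$. We need two examples.

**The disc.** Write $z=q-u$ and $R=1/6$. Let $\rho$ be uniform on $\Omega=\{|z|\le R\}$, and let $\tau(q)=q+Jz$. Then (3.1) holds with $\psi=\rho\cdot(|z|^2-R^2)/2$ on $\Omega$.

**The triangle.** Define
$$\mu(q)=\max_j\frac{q_{j+1}}{q_{j-1}},\qquad \Omega=\{q:\mu(q)\le2\},$$
and let $j(q)$ be the maximizing index, with ties broken by a fixed rule. The set $\Omega$ is the triangle whose vertices are the cyclic shifts of $(4,2,1)/7$. Its area is $\sqrt3/14$. On $\Omega$, with $j=j(q)$, set
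$$\tau(q)=e_j,\qquad \rho(q)=\frac{\kappa}{q_{j+1}q_{j-1}},\qquad \psi(q)=\sqrt3\,\kappa\ln\frac{\mu(q)}2,$$
where $\kappa$ normalizes $\rho$. The function $\psi$ is Lipschitz and vanishes on $\partial\Omega$. Equation (3.1) follows from
$$\sqrt3\,J\left(\frac{e_{j+1}}{q_{j+1}}-\frac{e_{j-1}}{q_{j-1}}\right)=\frac{e_j-q}{q_{j+1}q_{j-1}} .$$
Since $q_{j+1}q_{j-1}\le1/4$, we have $\kappa\le 14/(4\sqrt3)$. Since $1\le\mu\le2$, it follows that $B\le 3\kappa(\ln2)^2/4<3/4$.

Now fix a circulation and draw $q_1,\dots,q_m$ independently from $\rho$. For a concave function $G(q_1,\dots,q_m)$, define
$$Y_w=\langle\nabla_wG,\ \tau(q_w)-q_w\rangle .$$
Each $Y_w$ depends on all $m$ blocks. The next lemma shows that their weighted sums are nevertheless controlled by diagonal terms alone.

**Lemma 3.2.** Let $G$ be smooth and concave on a convex neighborhood of $\Omega^m$. Let $M_{vw}$ be the $2\times2$ blocks of its Hessian. For all real $c_1,\dots,c_m$,
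$$\mathbb E\Big(\sum_w c_wY_w\Big)^2\le\sum_w c_w^2\Big(\mathbb E\,Y_w^2+2\,\mathbb E\big[\beta(q_w)^2\det M_{ww}\big]\Big).$$

*Proof.* We first show that, for $v\ne w$,
$$\mathbb E\,Y_vY_w=-2\,\mathbb E\big[\beta(q_v)\beta(q_w)\det M_{vw}\big]. \tag{3.2}$$
Fix the other blocks. Let numerical subscripts denote partial derivatives, with $1,2$ for the coordinates of $q_v$ and $3,4$ for those of $q_w$. Write $\psi=\psi(q_v)$ and $\bar\psi=\psi(q_w)$. By (3.1),
$$\rho(q_v)Y_v=G_2\psi_1-G_1\psi_2,\qquad \rho(q_w)Y_w=G_4\bar\psi_3-G_3\bar\psi_4=:S .$$
Integrate by parts in $q_v$ and then in $q_w$. There are no boundary terms, because $\psi$ is Lipschitz and compactly supported. We get
$$
\begin{aligned}
\iint S\,(G_2\psi_1-G_1\psi_2)&=\iint\psi\,(G_1S_2-G_2S_1)\\
&=\iint\psi\,(\bar\psi_3U-\bar\psi_4W)=-\iint\psi\bar\psi\,(U_3-W_4),
\end{aligned}
$$
where $U=G_1G_{24}-G_2G_{14}$ and $W=G_1G_{23}-G_2G_{13}$. The third derivatives cancel in $U_3-W_4$, leaving $2(G_{13}G_{24}-G_{14}G_{23})=2\det M_{vw}$. This proves (3.2).

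By concavity, at each point the negated Hessian is the Gram matrix of some vectors $f_1,g_1,\dots,f_m,g_m$. Therefore
$$\det M_{vw}=\langle f_v\wedge g_v,\ f_w\wedge g_w\rangle ,$$
and the $m\times m$ matrix $(\det M_{vw})$ is positive semidefinite. With $b_w=c_w\beta(q_w)$, this gives
$$-\sum_{v\ne w}b_vb_w\det M_{vw}\le\sum_wb_w^2\det M_{ww}.$$
Expand the square in the lemma and apply (3.2). ∎

Two ways of bounding the diagonal terms give the inequalities that we use.

**Lemma 3.3.** Let $G$ be any finite concave function on $\Delta_3^m$.

1. For the disc, $\ \mathbb E\big(\sum_wY_w\big)^2\le R^2\sum_w\mathbb E|\nabla_wG|^2$.
2. For any circulation, suppose that $\nabla_wG\in\lambda_w\mathcal Q$ almost everywhere, for constants $\lambda_w>0$. Then for all real $c_w$,
$$\mathbb E\Big(\sum_w\frac{c_w}{\lambda_w}Y_w\Big)^2\le(1+2\sqrt3B)\sum_wc_w^2 .$$

*Proof.* The function $G$ is Lipschitz near $\Omega^m$. Mollification preserves concavity and the convex constraints $\nabla_wG\in\lambda_w\mathcal Q$. The mollified gradients converge boundedly and almost everywhere on $\Omega^m$. So we may assume that $G$ is smooth.

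(1) Fix all blocks except $w$, and use subscripts $1,2$ for its coordinates. Direct differentiation gives
$$-2\det M_{ww}=(G_2^2)_{11}-2(G_1G_2)_{12}+(G_1^2)_{22}.$$
The function $F=\rho\beta^2=\rho(|z|^2-R^2)^2/4$ and its gradient vanish on the boundary of the disc. Inside the disc,
$$\nabla^2F=\rho\big[(|z|^2-R^2)I+2zz^{\top}\big].$$
Integrating by parts twice, and then averaging over the other blocks, yields
$$2\,\mathbb E[\beta(q_w)^2\det M_{ww}]=\mathbb E\big[(R^2-|z_w|^2)\,|\nabla_wG|^2-2\langle z_w,J\nabla_wG\rangle^2\big].$$
The last inner product equals $-Y_w$. Substituting in Lemma 3.2 with all $c_w=1$ proves the claim.

(2) The quantity $Y_w/\lambda_w$ is the difference of two expectations of a vector in $[0,1]^3$. Hence $\mathbb EY_w^2\le\lambda_w^2$.

Fix the other blocks and let $\eta>0$. The map $q_w\mapsto\nabla_wG-\eta q_w$ is injective on $\Omega$, by strict concavity. Its Jacobian determinant is at least $\det M_{ww}\ge0$, and its image lies in $\lambda_w\mathcal Q-\eta\Omega$. Changing variables and letting $\eta\to0$ gives
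$$\int_\Omega\det M_{ww}\,dq_w\le\sqrt3\,\lambda_w^2 .$$
Thus $\mathbb E[\beta(q_w)^2\det M_{ww}]\le\sqrt3B\lambda_w^2$. Apply Lemma 3.2 with coefficients $c_w/\lambda_w$. ∎

## 4 Loss prediction advantage and calibration violations

We can now determine the worst-case exchange rate between the two quantities.

**Theorem 4.1.** Let $k\ge3$.

**(a)** If a test on features $\varphi$ witnesses a violation of magnitude $\alpha>0$, then for some $\ell\in\mathcal L$, a loss predictor using the same features has advantage at least $\alpha^2/(4k)$.

**(b)** For every $\alpha\in(0,1/10]$, there are a distribution and a $k$-class predictor $p$ with the following properties.

1. The truth is $p^*(x)=Ap(x)$ for a fixed matrix $A$. A test that is linear in $p(x)$ witnesses a calibration violation of magnitude $\alpha$.
2. Every calibrated predictor $g$ satisfies $\mathbb E\|p(x)-g(x)\|_1\ge\alpha/3$.
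3. $\mathrm{adv}^*(p)\le10\alpha^2/k$.
4. Every proper loss, bounded or not, satisfies
$$\mathrm{adv}_\ell(p)\le\frac{100\alpha^2}{k}\,\mathrm{err}_\ell(p)\le\frac{\mathrm{err}_\ell(p)}k .$$

*Proof of (a).* Draw $\sigma$ uniformly from $\{\pm1\}^k$, and let $\ell_\sigma(y,v)=(1+\sigma_y)/2$. This loss ignores $v$, so it is proper. If $c$ is the test, consider
$$f_\sigma=H_{\ell_\sigma}(p)+\gamma\langle\sigma,c\rangle .$$
Its advantage is $\gamma\,\mathbb E[\langle\sigma,c\rangle\langle\sigma,e_y-p\rangle]-\gamma^2\,\mathbb E\langle\sigma,c\rangle^2$. Averaged over $\sigma$, this is at least $\gamma\alpha-\gamma^2k$. Take $\gamma=\alpha/(2k)$. ∎

Clipping $f_\sigma$ to $[0,1]$ can only help. Mixing in a small amount of Brier loss makes the loss strictly proper, at an arbitrarily small cost in advantage. Averaging (2.1) over the same losses also gives
$$\mathrm{adv}^*(p)\ge\tfrac14\,\mathbb E|p^*(x)-p(x)|^2. \tag{4.1}$$

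*Proof of (b).* Let $m=\lfloor k/3\rfloor$, so that $k\le5m$, and let $\theta=10\alpha\le1$. Arrange $3m$ labels in $m$ blocks of three. Any remaining labels get probability zero under both $p$ and $p^*$.

The input is $x=(q_1,\dots,q_m)$, drawn independently from the disc. With $z_w=q_w-u$, define the $w$-th blocks of the prediction and the truth by
$$p_w=\frac{q_w}m,\qquad p_w^*=\frac{q_w+\theta Jz_w}m=(I+\theta J)\,p_w .$$
Each coordinate of $mp_w^*$ is at least $1/3-\sqrt{2/3}\cdot\sqrt2R>0.14$. In particular, $p^*$ is a distribution.

*Item 1.* Let $c(v)_w=7.2\,m\,Jv_w$, with each coordinate clipped to $[-1,1]$. Set $c=0$ on the remaining labels. Since $\|Jz_w\|_\infty\le\sqrt{2/3}\,R<1/7.2$, no clipping occurs on the range of $p$. Also,
$$\mathbb E\langle c(p),p^*-p\rangle=7.2\,\theta\,\mathbb E|z_1|^2=7.2\,\theta R^2/2=\alpha .$$

*Item 2.* If $g$ is calibrated, then $\mathbb E\langle c(g),p^*-g\rangle=0$. Hence
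$$\alpha=\mathbb E\langle c(p)-c(g),\,p^*-p\rangle+\mathbb E\langle c(g),\,g-p\rangle .$$
We have $\|c(p)-c(g)\|_1\le7.2\,m\,(2/\sqrt3)\,\|p-g\|_1$ and $\|p^*-p\|_\infty\le1/(7.2\,m)$. It follows that $\alpha\le(1+2/\sqrt3)\,\mathbb E\|p-g\|_1$.

*Items 3 and 4.* Fix a proper loss, and let $a_w\in\mathbb R^3$ be the $w$-th block of $\ell(p(x))$. The function $G(q_1,\dots,q_m)=H_\ell(p)$ is concave on $\Delta_3^m$. It has the supergradient $(Pa_w/m)_w$, which equals its gradient almost everywhere. Therefore $\Gamma=\theta\sum_wY_w$ almost surely. By (2.1) and Lemma 3.3(1),
$$\mathrm{adv}_\ell(p)\le\frac{\theta^2}{36m^2}\sum_w\mathbb E|Pa_w|^2. \tag{4.2}$$
If $\ell\in\mathcal L$, then $|Pa_w|^2\le2/3$. The right side is then at most $\theta^2/(54m)\le10\alpha^2/k$.

For a general proper loss, the lower bound on the coordinates of $p^*$ gives
$$\mathrm{err}_\ell(p)\ge\frac{0.14}m\sum_{w,j}\mathbb E\big(a_{w,j}-H_\ell(p)\big)^2\ge\frac{0.14}m\sum_w\mathbb E|Pa_w|^2 .$$
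Combining this with (4.2) gives $\mathrm{adv}_\ell(p)\le\theta^2\,\mathrm{err}_\ell(p)/(5m)\le\theta^2\,\mathrm{err}_\ell(p)/k$. ∎

The hidden error is costly. By item 1 and Pinsker's inequality, applying $A$ lowers the expected cross-entropy by at least $\alpha^2/2$, whatever the value of $k$. Nor does the example depend on infinite precision. Lemma A.1 shows that $O(\log k)$ bits per coordinate suffice to retain $\mathrm{adv}^*(p)=O(\alpha^2/k)$.

## 5 Loss prediction for sequences

When the labels are strings, the number of classes is exponential. We use this to make the violation almost maximal and the advantage exponentially small.

Let $s,n\ge1$ and $T=s+n$. The labels are the strings in $\mathbb Z_3^T$. The input $x$ is a table containing an independent draw $q_w$ from the triangle circulation for every prefix $w$ with $s\le|w|<T$.

Under both $p(x)$ and $p^*(x)$, the first $s$ tokens are uniform. After a prefix $w$ of length at least $s$:

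- the model $p(x)$ draws the next token from $q_w$;
- the true next token is $j(q_w)$.

A loss may depend in any way on the string and on the model's entire distribution over strings.

**Theorem 5.1.** This model has the following properties.

1. For every $x$, it assigns probability at most $(4/7)^n$ to the support of $p^*(x)$. A test that reads $n$ next-token distributions witnesses a calibration violation of magnitude $1-(4/7)^n$.
2. Its best advantage over all losses in $\mathcal L$ satisfies
$$\tfrac1{22}\,3^{-s}\le\mathrm{adv}^*(p)\le4n^2\,3^{-s}.$$

*Proof.* All coordinates of points of the triangle lie in $[1/7,4/7]$. The truth is uniform on $3^s$ strings, and each has model probability at most $3^{-s}(4/7)^n$. For item 1, use the test that checks whether each of the last $n$ tokens equals $j(q_w)$ for its prefix $w$. The same bound gives $|p^*-p|^2\ge3^{-s}(3/7)^2$, so the lower bound in item 2 follows from (4.1).

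For the upper bound, fix $\ell\in\mathcal L$. Let $p^{(t)}$ generate the first $t$ tokens from the truth and the rest from the model. Then $p^{(s)}=p$ and $p^{(T)}=p^*$, so $\Gamma=\sum_{t=s}^{T-1}\Gamma_t$, where
$$\Gamma_t=\langle\ell(p),\,p^{(t+1)}-p^{(t)}\rangle=\sum_{|w|=t}p^*(w)\,\langle a_w,\ \tau(q_w)-q_w\rangle .$$
Here $p(w)$ and $p^*(w)$ denote prefix probabilities, and
$$a_{w,j}=\mathbb E_{\tilde y\sim p}\big[\ell(\tilde y,p)\ \big|\ \tilde y\text{ begins with }wj\big]\in[0,1].$$

Condition on all table entries at levels other than $t$. This fixes $p(w)>0$ and $p^*(w)$ for $|w|=t$. It also makes $p$ an affine function of $(q_w)_{|w|=t}$. Hence $G=H_\ell(p)$ is concave in these variables, and almost everywhere
$$\nabla_wG=p(w)Pa_w\in p(w)\,\mathcal Q .$$
Apply Lemma 3.3(2) with $\lambda_w=p(w)$ and $c_w=p^*(w)$. Since $B<3/4$, we obtain
$$\mathbb E\,\Gamma_t^2\le4\sum_{|w|=t}p^*(w)^2=4\cdot3^{-s}. \tag{5.1}$$
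The triangle inequality in $L^2$ now gives $\mathbb E\,\Gamma^2\le4n^23^{-s}$. ∎

The table is exponentially large, but so is the object that a general loss may inspect. If the loss has limited access to the model, the table can be compressed.

Call $\ell\in\mathcal L$ a *$Q$-query loss* if some randomized algorithm, given $y$ and at most $Q$ queries to the next-token distributions of a fully supported $v$, outputs a number in $[0,1]$ with mean $\ell(y,v)$. For example, a rescaled Brier loss is an $O(T)$-query loss.

**Theorem 5.2.** For every $Q$, there is a version of the model in which $x$ is a uniformly random string of $\mathrm{poly}(Q,T)$ bits and next-token probabilities are computable in time $\mathrm{poly}(Q,T)$. Item 1 of Theorem 5.1 still holds, and every $Q$-query loss satisfies $\mathrm{adv}_\ell(p)\le5n^23^{-s}$.

The proof is in Appendix A. It uses no hardness assumption, and the loss predictor remains computationally unrestricted.

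## 6 Which errors stay hidden?

We next identify all base predictors whose errors disappear when copies are placed side by side. We make no smoothness assumption.

Let $q:\mathcal X\to\Delta_d$ be a predictor with truth $q^*$. Its *$m$-fold sum* $q^{\oplus m}$ has $md$ labels and receives $m$ independent inputs $x_1,\dots,x_m$. In block $w$, its prediction is $q(x_w)/m$ and the truth is $q^*(x_w)/m$. Following [OKK25], the proper calibration error is
$$\mathrm{PCE}(q)=\sup_{\ell\in\mathcal L}\big|\mathbb E\langle\ell(q(x)),\ q^*(x)-q(x)\rangle\big| .$$
It compares the average loss with the average self-estimate.

**Theorem 6.1.** For every base predictor $q$,
$$\mathrm{PCE}(q)^2\le\inf_m\ \mathrm{adv}^*(q^{\oplus m})\le\limsup_{m\to\infty}\ \mathrm{adv}^*(q^{\oplus m})\le4\,\mathrm{PCE}(q)^2 .$$

In particular, the advantage tends to zero exactly when $\mathrm{PCE}(q)=0$. The proof, in Appendix B, uses duality to approximate the residual by a motion that preserves the law of the prediction. It gives no uniform rate and does not replace Lemma 3.2.

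## 7 Related work

**Loss prediction.** The closest work is [GGK+25], from which we take the definitions of advantage and self-entropy and the question of blind spots. Theorem 4.1(a) is their gradient-step argument applied to a random loss. We know of no earlier bound on how small the advantage of a miscalibrated multiclass predictor can be for all proper losses at once.

**Decision calibration and proper calibration.** Agreement between average loss and average self-estimate is studied in [ZKS+21, GHK+23, OKK25], and for the cross-entropy of language models in [BCK+20]. These notions concern $\mathbb E\,\Gamma$, whereas we bound $\mathbb E\,\Gamma^2$. Our bound therefore controls self-estimates on every subgroup of non-negligible mass simultaneously. Full decision calibration [ZKS+21] also evaluates actions chosen for one loss under a different loss, which loss prediction does not do.

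**Multiclass calibration.** Multicalibration is due to [HKRR18]. Linear and other restricted tests are studied in [GKSZ22, GHR24], and distance to calibration in [BGHN23]. Gruber and Buettner [GB22] give predictors that pass classwise and top-label tests without being calibrated. Rivkin, Okoroafor and Kim [ROK26] show that proper losses are rich enough to make omniprediction unlearnable with three labels. Our results limit what the same family can detect.

**Techniques.** Several ingredients are classical. These include stream functions, the divergence structure of Jacobian minors [Bal77], positivity of the matrix of block determinants [Tho61], and the Monge–Ampère area bound. Identity (3.2) is analogous to the second-moment formula for the divergence operator in Malliavin calculus [Nua06]. The triangle was suggested by Shapley polygons in best-response dynamics [GH95]. Appendix B uses the link between truthfulness and cyclic monotonicity [Roc87].

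## A Finite precision and the proof of Theorem 5.2

A distribution $\tilde\rho$ on $\Omega$ is an *$h$-approximation* of a circulation if $\tilde q\sim\tilde\rho$ can be coupled with $q\sim\rho$ so that, with probability at least $1-h$,
$$|\tilde q-q|\le h\quad\text{and}\quad|\tau(\tilde q)-\tau(q)|\le h .$$

Fix $\ell\in\mathcal L$. Both $\Gamma/\theta$ in Section 4 and $\Gamma_t$ in Section 5, with the other levels fixed, have the form
$$Z=\sum_{w=1}^mc_w\langle a_w,\ \tau(q_w)-q_w\rangle .$$
Here $c$ is a fixed probability vector and $a_w\in[0,1]^3$. The vector $(\lambda_wPa_w)_w$ is a supergradient of $G=H_\ell(p)$, for fixed weights $\lambda_w\in[\lambda,1]$ with $\lambda>0$.

**Lemma A.1.** Replacing $\rho$ by an $h$-approximation changes $\mathbb EZ^2$ by $O(m^2h/\lambda)$. The implied constant depends only on the circulation.

*Proof.* The formula $H_\ell(v)=\inf_{v'\in\Delta_k}\langle v,\ell(v')\rangle$ extends $G$ to a concave function on $(u+V)^m$. It is $1$-Lipschitz in each of the $2m$ coordinates, and the stated supergradients remain valid. Write $\mathbf q=(q_1,\dots,q_m)$, set $\delta=3mh$, and define
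$$D(\mathbf q)=\sum_{i=1}^{2m}\big[2G(\mathbf q)-G(\mathbf q+\delta e_i)-G(\mathbf q-\delta e_i)\big].$$
Each summand is nonnegative. Its integral along any line in direction $e_i$ is $\delta^2$ times the total variation of the derivative, which is at most $2\delta^2$. Since $\rho$ is bounded with bounded support, $\mathbb ED=O(m\delta^2)$.

At a point of differentiability, consider the nonnegative convex function
$$\xi\mapsto G(\mathbf q)+\langle\nabla G(\mathbf q),\xi\rangle-G(\mathbf q+\xi).$$
It is at most $D(\mathbf q)$ at each $\pm\delta e_i$, and hence throughout the $\ell_1$ ball of radius $\delta$. On the ball of radius $\delta/2$, its subgradients therefore have $\ell_\infty$ norm at most $2D(\mathbf q)/\delta$.

Couple the blocks independently. Except with probability $mh$, all the couplings succeed, and then $\|\tilde{\mathbf q}-\mathbf q\|_1\le\sqrt2\,mh\le\delta/2$. On this event, *every* supergradient at $\tilde{\mathbf q}$ is within $2D/\delta$ of $\nabla G(\mathbf q)$ in $\ell_\infty$. Consequently
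$$\mathbb E|Z-\tilde Z|=O(mh)+O\big(\mathbb ED/(\lambda\delta)\big)=O(m^2h/\lambda).$$
Both variables lie in $[-1,1]$, which proves the lemma. ∎

*Proof of Theorem 5.2.* At each level of the sequence model, $m\le3^T$ and $\lambda\ge7^{-T}$. The bound (5.1) holds for any fixed values in $\Omega$ at the other levels. Take $h=2^{-CT}$ for a large constant $C$, and draw all entries independently from an $h$-approximation. Lemma A.1 gives $\mathbb E\,\Gamma_t^2\le5\cdot3^{-s}$. So $\mathrm{adv}_\ell\le5n^23^{-s}$ for every $\ell\in\mathcal L$.

Such an approximation can be sampled in $\mathrm{poly}(T)$ time from $b=\mathrm{poly}(T)$ random bits. Use rejection sampling on a rational grid of mesh a small constant times $h$, with $O(T)$ trials and a fixed fallback point. This is accurate because $\rho$ is Lipschitz and $\tau$ is constant on each of three regions. The boundaries of these regions consist of finitely many segments and conic arcs, so the cells meeting them have total area of the order of the mesh.

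Take $b\ge2T+2$, and identify prefixes with distinct elements of $\mathbb F_{2^b}$. Let $x$ encode a uniformly random polynomial of degree less than $4(Q+n)$ over this field. Compute $q_w$ by running the sampler on the value of the polynomial at $w$. The table entries are then $4(Q+n)$-wise independent. Item 1 of Theorem 5.1 holds for every table.

Given $x$, draw two independent labels from $p^*(x)$ and two from $p(x)$. Let $L_1,L_3$ and $L_2,L_4$ be the respective outputs of independent runs of the loss algorithm on them. Then
$$\mathrm{adv}_\ell(p)=\mathbb E\,\Gamma^2=\mathbb E\big[(L_1-L_2)(L_3-L_4)\big].$$
This experiment reads at most $4(Q+n)$ table entries, possibly adaptively. Its outcome thus has the same law as for the fully independent table, for which the bound was just proved. ∎

## B Proof of Theorem 6.1

**Lower bound.** Given a base loss $\ell_0\in\mathcal L$, define $\ell((w,j),v)=\ell_0(j,v(\cdot\mid w))$, using the uniform conditional distribution when block $w$ has no mass. This loss is proper, and its $\Gamma$ has mean $\mathbb E\langle\ell_0(q),q^*-q\rangle$. Now use $\mathbb E\,\Gamma^2\ge(\mathbb E\,\Gamma)^2$.

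**Upper bound.** Regard $q$ as a random variable with law $\nu$, and put $r(q)=\mathbb E[q^*-q\mid q]$. For $a\in\mathbb R^d$, let $N(a)=\sum_j\max(a_j,0)$. Let $\mathcal K$ consist of the functions
$$h(q)=\lambda\,\mathbb E[q-q'\mid q],$$
where $\lambda\ge0$ and $(q,q')$ is any coupling of $\nu$ with itself. Since couplings can be mixed, $\mathcal K$ is a convex cone.

**Claim B.1.** For each $\sigma\in\{\pm1\}$, $\ \inf_{h\in\mathcal K}\mathbb E\,N(\sigma r-h)\le2\,\mathrm{PCE}(q)$.

*Proof.* Let $\mathcal G$ be the set of $[0,1]^d$-valued functions in $L^\infty(\nu)$. It is convex and weak-$*$ compact, and
$$\mathbb E\,N(\sigma r-h)=\sup_{g\in\mathcal G}\mathbb E\langle g,\sigma r-h\rangle .$$
Sion's theorem [Sio58] allows an infimum and a supremum to be exchanged for a separately continuous, separately affine function on two convex sets, one of them compact. The infimum in the claim therefore equals
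$$\sup\big\{\mathbb E\langle g,\sigma r\rangle:\ g\in\mathcal G,\ \ \mathbb E\langle g,h\rangle\le0\text{ for all }h\in\mathcal K\big\}.$$

Fix such a $g$. It satisfies $\mathbb E\langle g(q),q\rangle\le\mathbb E\langle g(q),q'\rangle$ for every self-coupling of $\nu$. By gluing couplings, $(g(q),q)$ is an optimal coupling of its marginals for the cost $\langle a,v\rangle$.

Kantorovich duality for a continuous cost on compact spaces [Vil09, Theorem 5.10] gives continuous functions $b$ on $[0,1]^d$ and $F$ on $\Delta_d$ such that
$$F(v)\le\langle a,v\rangle+b(a)\quad\text{for all }a,v,$$
with equality almost surely at $(g(q),q)$. So $g(v)$ minimizes $\langle a,v\rangle+b(a)$ over $a$, for $\nu$-almost every $v$. Let $a(v)=g(v)$ whenever it is a minimizer, and otherwise let $a(v)$ be the lexicographically first minimizer.

The real-valued loss $\ell(j,v)=a(v)_j+b(a(v))$ satisfies the properness inequality. For all $j,j',v,v'$,
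$$\ell(j,v)-1\le\langle v,\ell(v)\rangle\le\langle v,\ell(v')\rangle\le\ell(j',v')+1 .$$
Thus a translate of $\ell/2$ belongs to $\mathcal L$. The coordinates of $r$ sum to zero, so $|\mathbb E\langle g,r\rangle|=|\mathbb E\langle\ell(q),r\rangle|\le2\,\mathrm{PCE}(q)$. ∎

Fix $\eta>0$. For each sign $\sigma$, choose $h_\sigma\in\mathcal K$ within $\eta$ of the infimum, and let $\lambda_\sigma$ be its multiplier. These choices do not depend on $m$.

Let $p=q^{\oplus m}$ and $q_w=q(x_w)$. Fix $\ell\in\mathcal L$, and let $a_w$ be the blocks of $\ell(p)$. Given all the $q_w$, the terms $\langle a_w,\ q^*(x_w)-q_w-r(q_w)\rangle$ are independent, centered and bounded by $1$. So $\Gamma$ is within $m^{-1/2}$ in $L^2$ of
$$\bar\Gamma=\frac1m\sum_w\langle a_w,r(q_w)\rangle .$$

Apply the coupling that defines $h_\sigma$ independently in each block, obtaining a prediction $p'$ with the same law as $p$. Properness gives $\langle\ell(p),p-p'\rangle\le H_\ell(p)-H_\ell(p')$. Therefore
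$$\sigma\bar\Gamma\le\frac1m\sum_wN\big(\sigma r(q_w)-h_\sigma(q_w)\big)+\lambda_\sigma\Big(H_\ell(p)-\mathbb E[H_\ell(p')\mid p]\Big).$$

The first term is an average of bounded i.i.d. variables with mean at most $2\,\mathrm{PCE}(q)+\eta$. For the second, changing one block changes $H_\ell(p)$ by at most $1/m$. The Efron–Stein inequality gives $\operatorname{Var}H_\ell(p)\le1/(2m)$, so the second term has $L^2$ norm at most $2\lambda_\sigma/\sqrt m$.

Using both signs, we conclude that
$$\|\Gamma\|_{L^2}\le2\,\mathrm{PCE}(q)+\eta+O(m^{-1/2}),$$
with an implied constant independent of $\ell$. Take the supremum over $\ell$, let $m\to\infty$, and then let $\eta\to0$. ∎
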